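# Persuasion by Elimination: How Far Opinions Can Move a Bayesian under Unobserved Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bayesian who does not know which people share his type discounts opinions far from his own, so one speaker can move him only a bounded distance. We ask how far $n$ speakers can move him, in the normal model where he treats them as a random sample. With $T$ equally common types, fewer than $T$ opinions move him by at most a constant independent of $T$, while $T$ opinions can move him arbitrarily far. For every known distribution over infinitely many types, we determine the largest displacement up to one speaker and a vanishing additive error. It is governed by the birthday problem for types. Near-optimal profiles use *decoys*: extremists whom the listener rejects, but who use up the types he might belong to. With geometric type shares, speakers who agree with one another need exponentially greater numbers to achieve the same effect. Arbitrarily extreme speakers are always ignored if and only if types follow the Ewens sampling formula.

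> When you have eliminated the impossible, whatever remains, however improbable, must be the truth.
>
> Conan Doyle, *The Sign of the Four*.

## 1 Introduction

Unobserved heterogeneity appears to protect people from extreme views. In the *dual learning* model of Williams (2017), a listener uses each opinion to learn about both his own best action and the speaker's type. A very distant opinion probably comes from someone with different values, and so it receives almost no weight. Williams concludes that a moderate has more to fear from a slightly more extreme acquaintance than from a fanatic.

That comparison involves one speaker. How much of the protection survives in a crowd? We call the largest displacement that $n$ opinions can produce their *reach*. Reach bounds what can be done by an editor choosing guests, or by a campaign operating $n$ accounts, when the audience does not correct for the selection.

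The listener can reject an opinion because he might belong to a type that he has not heard from. An extremist weakens this defense. The listener concludes that the extremist is unlike him, but he also concludes that one more type is accounted for. With each type crossed off, he becomes more willing to identify with a speaker whom he would otherwise dismiss. We call this *persuasion by elimination*.

We obtain four results, all for normal parameters and normal signals.

First, with $T$ types, reach is finite exactly when $n<T$. If the types are equally common, the transition is abrupt: the reach of $T-1$ speakers is bounded by a constant that does not depend on $T$.

Our main result covers every known distribution over infinitely many types. Let $m_i$ be the probability that an agent is of a new type, given that $i$ earlier agents all have distinct types. Up to one speaker and an error that vanishes as $n$ grows, reach equals

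$$\max_{2\le k\le n}\sqrt{2\,\frac{k+\kappa}{k+\kappa+1}\,\log\frac1{m_{n-k+1}}},$$

where $\kappa$ is the prior precision and signal noise has unit variance. The formula trades off $k$ *advocates*, who state a common position, against $n-k$ *decoys*, who eliminate types. It requires no regularity of the type shares.

Third, we bound the reach of speakers who agree with one another. With geometric shares, opinions confined to an interval of fixed width have reach $\sqrt{2\log n}+o(1)$. Unrestricted opinions have reach of order $\sqrt n$.

Finally, we allow any prior over type shares under which heterogeneity is possible. An arbitrarily extreme speaker is ignored in every group exactly when the partition into types follows the Ewens sampling formula. Against such a listener, unanimity is optimal up to a vanishing error.

Section 2 reviews related work and Section 3 sets out the model. Section 4 contains the first three results, Section 5 contains the fourth, and Section 6 concludes.

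## 2 Related Literature

The model is that of Williams (2017), extended to allow countably many types. A later version of that paper appeared as Williams (2023); our section references are to the 2017 version. Its Section 4.2 shows that the response to one opinion is non-monotone. Its Section 4.3 shows, with finitely many parameters, that enough concurring opinions are decisive. Its Section 5.2 obtains arbitrarily large influence from agreement on other issues. We keep to a single issue and optimize over the whole profile of opinions. To our knowledge, this problem has not been studied.

Dawid (1973) and O'Hagan (1979) give conditions under which a Bayesian estimating one location parameter rejects outliers. The closest statistical antecedent is Hennig (2004). He shows that $r$ widely separated outliers capture $r$ components of a mixture with a fixed number of components fitted by maximum likelihood. He also shows that estimating the number of components protects against such outliers. Our decoys work by the same mechanism, and the infinite-reach part of Proposition 2 is a Bayesian counterpart of his result. Our main contribution is to determine the displacement when breakdown does not occur.

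Three tools come from elsewhere. The probability of an unseen type is the missing mass of Good (1953). Square-root-logarithmic bounds on a normal posterior mean are familiar in empirical Bayes theory (Jiang and Zhang, 2009), and Lemma 7 is a bound of this kind. The inequalities in Lemma 10(b) are known from volume sampling (Deshpande et al., 2006; Guruswami and Sinop, 2012).

It is also known that the Ewens (1972) formula is characterized by a probability of novelty that depends only on the sample size. See Zabell (1997), De Blasi et al. (2015), and the review by Bacallado et al. (2017). Proposition 6(a) reduces a condition on behavior to this property. We include proofs of these auxiliary facts.

Sociologists speak of a *radical flank effect* when extremists change the support enjoyed by moderates (Haines, 1984; Simpson, Willer and Feinberg, 2022). Elimination gives one Bayesian channel for such an effect. Gradwohl (2026) studies a complementary problem, in which a decision maker facing a binary state anticipates that advisers may be adversarial.

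## 3 Reach

### 3.1 Politics Example

Suppose there are two equally common political types. Each type's ideal policy is drawn from a standard normal distribution, and each citizen observes his own ideal policy with standard normal noise. Our listener's signal is $0$.

After hearing one speaker with signal $s_1$, he assigns odds $\sqrt{4/3}\,e^{-s_1^2/12}$ to their sharing a type. If $Q$ is the corresponding probability, he chooses the policy $Qs_1/3$. No value of $s_1$ takes this above $0.36$.

Now fix $s_1=6$ and introduce a second speaker.

| Second signal | Probability that speaker 1 shares the listener's type | Listener's policy |
|---|---|---|
| none | 0.054 | 0.11 |
| $6$ | 0.003 | 0.01 |
| $27$ | 0.999 | 2.00 |
| $-9$ | 0.977 | 1.89 |

In the last two rows, the listener assigns one type to the newcomer. He and speaker 1 must then share the other. It matters little which side the newcomer is on.

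### 3.2 The Model

There is a listener, agent $0$, and there are speakers $1,\dots,n$. Types $t=1,2,\dots$ have shares $\gamma_1\ge\gamma_2\ge\cdots\ge0$ summing to one. The vector $\boldsymbol\gamma$ is either known or drawn from a known prior. Given $\boldsymbol\gamma$, agents are assigned to types independently. No one observes the assignment.

Independently of the shares and the assignment, each type receives an independent parameter $\theta^t$ from $\Pi=\mathcal N(0,1/\kappa)$, where $\kappa>0$. An agent $i$ of type $t$ has $\theta_i^*=\theta^t$. He observes $s_i=\theta_i^*+\epsilon_i$, where the errors are independent and standard normal. His opinion $s_i/(1+\kappa)$ reveals his signal, so we identify the two.

Fix $s_0$ and write $\mathbf s=(s_1,\dots,s_n)$. Under quadratic loss the listener chooses

$$x(\mathbf s)=E[\theta_0^*\mid s_0,\mathbf s].$$

He always updates as though the speakers were sampled at random, like the audience of distorted coverage in Williams (2017, Section 5.3).

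**Definition 1.** The *reach* of $n$ speakers, and the reach of a *bloc* of $n$ speakers of width $w\ge0$, are

$$R_n=\sup_{\mathbf s\in\mathbb R^n}x(\mathbf s)-s_0,\qquad U_n(w)=\sup_{\mathbf s:\ \max_{i,j\ge1}|s_i-s_j|\le w}x(\mathbf s)-s_0 .$$

Downward displacement is symmetric. Measuring from the listener's initial action instead of his signal would shift both quantities by a constant.

## 4 Persuasion by Elimination

We begin with finitely many types, where elimination can be complete. We then turn to infinitely many types, where it can only be partial.

### 4.1 Finitely Many Types

Let $T\le\infty$ be the number of types with positive share. If shares are random, let $T$ be the essential supremum of this number.

**Proposition 2 (Threshold).**

(a) For known or random shares, $R_n<\infty$ if and only if $n<T$.

(b) Suppose $n\ge T$, and put $k=n-T+1$. There is a vector $\mathbf b\in\mathbb R^n$ with $b_1=\dots=b_k=1$ for which the following holds. Along $\mathbf s=M\mathbf b$ with $M\to\infty$, the probability that speakers $1,\dots,k$ all share the listener's type tends to one, and

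$$x(\mathbf s)-\frac{s_0+kM}{1+\kappa+k}\to0 .$$

(c) If $T<\infty$ and every share is $1/T$, then $R_n\le C$ for all $n<T$. The constant $C$ depends only on $s_0$ and $\kappa$.

All proofs are in the appendices.

In part (b), the listener becomes certain that he resembles speakers whose disagreement with him grows without bound. He pools his signal with theirs as if the population were homogeneous.

Part (c) shows that reach does not build up gradually as $n$ approaches $T$. To outweigh the unheard types, a persuader must make many distinct types appear to hold nearly the same view. But the listener tends to attribute similar views to a single type, and each such attribution frees another type.

### 4.2 Countably Many Types

Now suppose that $\boldsymbol\gamma$ is known and has infinitely many positive entries. Let $D_i$ be the probability that $i$ agents have distinct types, with $D_0=1$. Define

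$$m_i=\frac{D_{i+1}}{D_i},\qquad a_k=\frac{k+\kappa}{k+\kappa+1},\qquad \Phi_n=\max_{2\le k\le n}\sqrt{2a_k\log\frac1{m_{n-k+1}}}.\tag{1}$$

**Proposition 3 (The Reach Formula).** For every known $\boldsymbol\gamma$ with infinitely many positive entries, $\Phi_n\to\infty$ and

$$\Phi_n-o(1)\ \le\ R_n\ \le\ \Phi_{n+1}+o(1).\tag{2}$$

The lower bound is achieved by $O(\Phi_n^{3/2})+o(\log n)$ advocates with identical opinions, with the remaining speakers serving as widely separated decoys. Each decoy may be placed on either side of the listener.

To interpret the formula, suppose that the listener groups $k$ advocates together and gives each decoy a type of its own. The speakers then occupy $n-k+1$ types. Before consulting his own signal, he assigns a probability of order $m_{n-k+1}$ to belonging to none of them.

If identifying with the advocates would displace him by $d$, then the likelihood of his signal under that hypothesis is of order $e^{-d^2/(2a_k)}$. He follows the advocates until these two quantities balance. An extra advocate makes the advocated position more precise, which raises $a_k$. An extra decoy makes an unheard type less likely.

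The difficulty is that the persuader chooses only the opinions, while the listener decides how to group them. The proof shows that the intended grouping can be induced closely enough, and that no other grouping does materially better.

### 4.3 Speakers Who Agree

A bloc can also reduce the probability of an unheard type, because a large sample is unlikely to miss a common type. The next result measures this effect. Let

$$\nu(\varepsilon)=\sum_{t:\ \gamma_t\le\varepsilon}\gamma_t$$

be the total share of types whose individual shares are at most $\varepsilon$.

**Proposition 4 (The Reach of a Bloc).** Suppose $\boldsymbol\gamma$ is known and $T\ge2$.

(a) There is a constant $r_0$, depending only on $s_0$ and $\kappa$, such that for all $n$ and $w$,

$$U_n(w)\le\max\Big\{r_0,\sqrt{2\log(1/H)}\Big\},\qquad H=\sum_{t\ge2}\gamma_t\exp\!\big(-ne^{w^2/2}\gamma_t/\gamma_1\big).$$

(b) If $T<\infty$, then $U_n(w)$ is of exact order $\sqrt n$ for each fixed $w$.

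(c) Suppose $T=\infty$ and $\nu(2\varepsilon)/\nu(\varepsilon)$ is bounded. Then for each fixed $w$,

$$U_n(w)=\sqrt{2\log\big(1/\nu(1/n)\big)}+o(1).$$

We write $f\asymp g$ when $f/g$ is bounded above and below by positive constants.

**Corollary 5.** For known shares and fixed $w$, reach behaves as follows as $n\to\infty$.

| Shares | Unrestricted speakers, $R_n$ | Bloc, $U_n(w)$ |
|---|---|---|
| $2\le T<\infty$ | $\infty$ once $n\ge T$ | $\asymp\sqrt n$ |
| $\gamma_t=(1-q)q^{t-1}$, $0<q<1$ | $\sqrt{2\log(1/q)}\,(\sqrt n-1)+o(1)$ | $\sqrt{2\log n}+o(1)$ |
| $\gamma_t\asymp t^{-\beta}$, $\beta>1$ | $\sqrt{2(\beta-1)\log n}+o(1)$ | $\sqrt{2(1-1/\beta)\log n}+o(1)$ |

In the geometric case there is also a constant $C$ such that $U_n(w)\le\sqrt{2\log n+w^2+C}$ for all $n$ and $w$.

The table gives an exchange rate between agreement and disagreement. To match $n$ unrestricted speakers, a bloc of fixed width needs $n^{\beta+o(1)}$ members under power-law shares. Under geometric shares it needs $q^{-(1+o(1))n}$ members. In both cases, all but a vanishing fraction of the speakers in Proposition 3 are decoys.

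The last statement of the corollary shows that disagreement is necessary. With geometric shares, a displacement much larger than $\sqrt{\log n}$ requires the speakers to disagree among themselves by approximately that much or more.

## 5 Extension: When Extremists Are Ignored

With unknown shares, an extremist has two effects. He uses up a type, but he also suggests that the population is more diverse than the listener had thought. We now ask when the two effects cancel.

The partition into types follows the *Ewens sampling formula* with parameter $\alpha>0$ if each partition of $n$ agents into blocks of sizes $\lambda_1,\dots,\lambda_K$ has probability

$$\frac{\alpha^K\prod_i(\lambda_i-1)!}{\alpha(\alpha+1)\cdots(\alpha+n-1)}.\tag{3}$$

This is the partition generated by a Dirichlet process, whose shares are random and infinite in number.

Say that the listener *ignores extremists* if, for every $n\ge1$ and all $s_0,\dots,s_{n-1}$,

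$$\lim_{|s_n|\to\infty}E[\theta_0^*\mid s_0,\dots,s_n]=E[\theta_0^*\mid s_0,\dots,s_{n-1}].$$

**Proposition 6 (Immunity to Decoys).** Let shares be known or random, with $T\ge2$.

(a) The listener ignores extremists if and only if the partition into types follows (3) for some $\alpha\in(0,\infty)$.

(b) In that case, $R_n$ and $U_n(0)$ both equal $\sqrt{2\log n}+o(1)$.

Thus, in every heterogeneous population with known shares or finitely many types, there are conversations whose outcome is changed by an arbitrarily extreme speaker. This happens even though the listener becomes certain that the speaker is unlike him.

## 6 Conclusion

Under dual learning, a listener's resistance to distant opinions rests on the possibility that no one of his type has spoken. Speakers whom he rejects can reduce that possibility. For known shares, the birthday probabilities determine how far he can then be moved.

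These are worst-case results. The decoy profiles are very unlikely under random sampling, and they work because normal tails make a new type a better explanation than a large error. We have not treated heavy-tailed signals or a listener who suspects manipulation. For random shares with no bound on the number of types, we have determined the growth of reach only in the Ewens case.

## A Mathematical Appendix: Preliminaries and the Threshold

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $s_0$, $\kappa$ and the distribution of shares. They may change from line to line. We write $\phi$ for the standard normal density.

Let $p(\sigma)$ be the prior probability that a given set of agents is partitioned into types according to $\sigma$. It depends only on the block sizes, so we also use lists of sizes as arguments. For example, $p(\sigma,1^j)$ refers to $\sigma$ together with $j$ further singleton blocks. We have $p(\sigma)>0$ exactly when $\sigma$ has at most $T$ blocks.

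The signals of agents in one block $B$ have joint density $\ell(B)\prod_{i\in B}\phi(s_i)$, where

$$\ell(B)=\sqrt{\frac{\kappa}{\kappa+|B|}}\ \exp\!\left(\frac{(\sum_{i\in B}s_i)^2}{2(\kappa+|B|)}\right).\tag{4}$$

The posterior probability of a partition is therefore proportional to $p(\sigma)\prod_{B\in\sigma}\ell(B)$.

For a possibly empty set $B$ of speakers, define

$$\mu_B=\frac{\sum_{i\in B}s_i}{\kappa+|B|},\qquad d_B=a_{|B|}(\mu_B-s_0),\qquad Z_B=\sqrt{a_{|B|}}\,\exp\!\left(-\frac{d_B^2}{2a_{|B|}}\right).$$

Suppose that $B$ is exactly the set of speakers of the listener's type. Given their signals, $s_0$ has distribution $\mathcal N(\mu_B,1/a_{|B|})$ and hence density $Z_B/\sqrt{2\pi}$. The listener's posterior mean is $s_0+d_B$.

Let $\sigma$ be the partition of the speakers, and let $E_{\mathbf s}$ denote expectation given their signals alone. Given $\sigma$, the listener belongs to block $B$ with some probability $\pi_B$. He belongs to no block with probability $m(\sigma)=p(\sigma,1)/p(\sigma)$. Bayes' rule gives

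$$x(\mathbf s)-s_0=\frac{E_{\mathbf s}\big[m(\sigma)Z_\emptyset d_\emptyset+\sum_{B\in\sigma}\pi_BZ_Bd_B\big]}{E_{\mathbf s}\big[m(\sigma)Z_\emptyset+\sum_{B\in\sigma}\pi_BZ_B\big]}.\tag{5}$$

**Lemma 7.** Let $r_0=\max\{1,d_\emptyset+1/Z_\emptyset\}$, and let $k(\sigma)$ be the largest block size of $\sigma$. If $r\ge r_0$ and

$$E_{\mathbf s}\exp\!\big(-r^2/(2a_{k(\sigma)})\big)\le E_{\mathbf s}\,m(\sigma),$$

then $x(\mathbf s)-s_0\le r$. In particular,

$$x(\mathbf s)-s_0\le\max\Big\{r_0,\sqrt{2\log\big(1/E_{\mathbf s}m(\sigma)\big)}\Big\}.\tag{6}$$

*Proof.* For $d>r\ge1$ and $0<a\le1$,

$$(d-r)e^{-d^2/(2a)}\le e^{-r^2/(2a)}(d-r)e^{-r(d-r)}\le e^{-r^2/(2a)}.$$

Since $a_k$ increases in $k$, it follows that

$$\sum_B\pi_BZ_B(d_B-r)\le\exp\!\big(-r^2/(2a_{k(\sigma)})\big).$$

Also $Z_\emptyset(d_\emptyset-r)\le-1$. Subtracting $r$ from (5) therefore leaves a nonpositive numerator. Inequality (6) follows because $a_k\le1$. ∎

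**Lemma 8.** Let $G$ be a set of agents that includes the listener, and fix their signals. Add $j\le T-1$ speakers and send their signals to $+\infty$ or $-\infty$, one after another. The iterated limit of the listener's action is the average of his conditional means over partitions $\sigma$ of $G$, with weights proportional to

$$p(\sigma,1^j)\prod_{B\in\sigma}\ell(B).\tag{7}$$

*Proof.* Let $y$ be the first signal sent to infinity. By (4), a feasible partition that puts this speaker in a block of size $b$ has weight $\exp\big(y^2/(2(\kappa+b))+O(|y|)\big)$. Some feasible partition makes him a singleton. Those that do not therefore have total posterior probability $O(e^{-cy^2})$. Conditional means are $O(|y|)$, so these partitions contribute nothing in the limit.

In the remaining partitions his likelihood factor cancels, and the prior weight becomes $p(\cdot,1)$. Repeat for the other added speakers. At each step a partition of positive weight remains, because $p(|G|,1^j)>0$. ∎

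Any such iterated limit, minus $s_0$, is a lower bound for reach.

**Lemma 9.** If the average signals in disjoint nonempty sets $B$ and $B'$ differ by $\Delta$, then

$$\ell(B\cup B')\ge e^{-|B|\Delta^2/2}\,\ell(B)\,\ell(B').$$

*Proof.* Let the sizes be $b,b'$, the averages $u,u'$, and the pooled average $\bar u$. The square-root factors in (4) satisfy the required inequality because $(\kappa+b)(\kappa+b')\ge\kappa(\kappa+b+b')$.

Put $\psi(b)=\kappa b/(\kappa+b)$, so that $b^2/(\kappa+b)=b-\psi(b)$. Twice the exponent in $\ell(B\cup B')/(\ell(B)\ell(B'))$ is

$$-\frac{bb'}{b+b'}\Delta^2+\Big[\psi(b)u^2+\psi(b')u'^2-\psi(b+b')\bar u^2\Big].$$

The bracket is nonnegative, since $(b+b')\bar u^2\le bu^2+b'u'^2$ and $\psi(b)/b$ is decreasing. ∎

**Proof of Proposition 2.** If $n<T$, then $m(\sigma)>0$ for each of the finitely many partitions of the speakers. Hence (6) gives $R_n<\infty$. The converse in (a) follows from (b).

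(b) Put $b_0=0$. Along $\mathbf s=M\mathbf b$, a feasible partition $\sigma$ of all the agents has log weight $M^2F_\sigma+O(M)$, where

$$F_\sigma=\sum_{B\in\sigma}\frac{(\sum_{i\in B}b_i)^2}{2(\kappa+|B|)}.$$

We choose $b_{k+1},\dots,b_n$ in turn so that the following holds for $j=0,\dots,T-1$. Among partitions of $\{0,\dots,k+j\}$ with at most $j+1$ blocks, the unique maximizer of $F$ consists of $\{0,\dots,k\}$ and $j$ singletons.

This is trivial for $j=0$. For the induction step, take $b_{k+j}$ so large that every partition making agent $k+j$ a singleton beats every partition that does not. Then apply the induction hypothesis to the other agents.

At $j=T-1$, the stated partition has posterior probability $1-O(e^{-cM^2})$ for some $c>0$ depending on $\mathbf b$. All conditional means are $O(M)$, so the claim follows.

(c) Suppose the speakers' partition $\sigma$ has $K$ blocks, and put $u=T-K\ge1$. Then

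$$p(\sigma)=\frac{T(T-1)\cdots(T-K+1)}{T^n},\qquad \pi_B=\frac1T,\qquad m(\sigma)=\frac uT.$$

By (5),

$$|x(\mathbf s)-s_0|\le|d_\emptyset|+\frac{E_{\mathbf s}\sum_BZ_B|d_B|}{Z_\emptyset\,E_{\mathbf s}u}.\tag{8}$$

Each term $Z_B|d_B|$ is at most one. There are at most $n-K<u$ nonsingleton blocks, so these contribute at most $E_{\mathbf s}u$ to the numerator.

For $h\in\mathbb Z$, let $N_h$ count the singleton blocks with signal in $[h,h+1)$. For a singleton, $d_B$ is a nonconstant affine function of its signal. Each of these blocks therefore has $Z_B|d_B|\le\varepsilon_h$, for a summable sequence $(\varepsilon_h)$ depending only on $s_0$ and $\kappa$.

Merging two of these singletons multiplies the prior weight by $1/(u+1)$. By Lemma 9, it multiplies the likelihood by at least $e^{-1/2}$. A given partition arises from such a merger at most once for each of its two-element blocks. Thus

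$$e^{-1/2}\,E_{\mathbf s}\frac{N_h(N_h-1)}{2(u+1)}\le E_{\mathbf s}u .$$

By the Cauchy–Schwarz inequality,

$$\big(E_{\mathbf s}(N_h-1)_+\big)^2\le E_{\mathbf s}\frac{N_h(N_h-1)}{u+1}\cdot E_{\mathbf s}(u+1)\le4e^{1/2}(E_{\mathbf s}u)^2 .$$

Hence $E_{\mathbf s}N_h\le4E_{\mathbf s}u$. The right side of (8) is at most $|d_\emptyset|+(1+4\sum_h\varepsilon_h)/Z_\emptyset$. ∎

## B Mathematical Appendix: The Reach Formula

Write $\Gamma_i=\sum_{t>i}\gamma_t$.

**Lemma 10.** Suppose $\boldsymbol\gamma$ is known and $T=\infty$.

(a) $m_i-\frac1{i+1}\le m_{i+1}\le m_i$.

(b) $\Gamma_i\le m_i\le\frac{i+1}{i+1-h}\Gamma_h$ for $0\le h\le i$. In particular, $m_i\to0$.

(c) If $\sigma$ partitions $n$ agents and has largest block size $k$, then $m(\sigma)\ge m_{n-k+1}/3$.

(d) For $b\ge2$ and $i\ge0$,

$$\gamma_1^{b+1}\le\frac{(i+1)\,p(b,1^i)}{D_{i+1}}\le\gamma_1^{b-2},\qquad p(2,2,1^i)\le\frac{D_{i+2}}{(i+1)(i+2)}.$$

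*Proof.* Let $e_i$ be the $i$th elementary symmetric sum of the shares. Then $D_i=i!\,e_i$ and $m_i=(i+1)e_{i+1}/e_i$. Let $S_i$ be the set of types of $i$ agents, conditional on these types being distinct. Its distribution is proportional to $\prod_{t\in S_i}\gamma_t$. With $V_i=\sum_{t\notin S_i}\gamma_t$, we have $m_i=EV_i$.

(a) Newton's inequalities, passed to the limit of infinitely many variables, give $i\,e_i^2\ge(i+1)e_{i-1}e_{i+1}$ for any summable positive sequence. Thus $m_i$ is nonincreasing.

Considering two further agents gives

$$m_im_{i+1}=EV_i^2-p(2,1^i)/D_i.$$

We also have $D_{i+1}=D_{i+2}+(i+1)p(2,1^i)$. Jensen's inequality then yields $m_im_{i+1}\ge m_i^2-m_i/(i+1)$.

(b) The lower bound holds because $V_i\ge\Gamma_i$. Every set of $i+1$ types contains at least $i+1-h$ indices above $h$. Expanding the product $\Gamma_he_i$ therefore gives $(i+1-h)e_{i+1}\le\Gamma_he_i$. Taking $h=\lfloor i/2\rfloor$ shows that $m_i\to0$.

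(c) Suppose $\sigma$ has $K$ blocks, of which $r$ are singletons. Put $N=n-k+1$, so that $N\ge K$.

If $r\le K/2$, then $k\ge2$. Counting the agents outside a largest block gives $N\ge1+r+2(K-r-1)$. Hence $N+1-K\ge K-r\ge K/2$, and (b) gives $m_N\le3\Gamma_K$. Since $K$ types always leave a share of at least $\Gamma_K$ unoccupied, $m_N\le3m(\sigma)$.

If $r>K/2$, condition on the set $J$ of types of the $K-r$ nonsingleton blocks. The probability that the next agent is of a new type is then $(r+1)e^J_{r+1}/e^J_r$, where the superscript means that the shares in $J$ are deleted. If $e'$ denotes the sums after one share $v$ is deleted, log-concavity gives

$$\frac{e_{i+1}}{e_i}=\frac{e'_{i+1}+ve'_i}{e'_i+ve'_{i-1}}\le\frac{e'_i}{e'_{i-1}}.$$

Deleting the shares in $J$ one at a time, we obtain $e_{K+1}/e_K\le e^J_{r+1}/e^J_r$. Averaging over $J$ gives $m(\sigma)\ge\frac{r+1}{K+1}m_K\ge m_N/2$.

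(d) By exchangeability,

$$\frac{(i+1)\,p(b,1^i)}{D_{i+1}}=E\sum_{t\in S_{i+1}}\gamma_t^{b-1}.$$

This is at most $\gamma_1^{b-2}$ and at least $\gamma_1^{b-1}\Pr(1\in S_{i+1})$. Exchanging type $t$ for type $1$ shows that $\Pr(1\in S_{i+1})\ge\Pr(t\in S_{i+1})$ for every $t$. Therefore

$$\Pr(1\in S_{i+1})\ge\sum_t\gamma_t\Pr(t\in S_{i+1})=1-m_{i+1}\ge1-m_1\ge\gamma_1^2 .$$

Finally, $(i+1)(i+2)\,p(2,2,1^i)/D_{i+2}$ is the expected sum of $\gamma_t\gamma_{t'}$ over ordered pairs of distinct elements of $S_{i+2}$. This is at most one. ∎

We next consider $k\ge2$ advocates with a common signal $z$. Put $g(\theta)=e^{-(z-\theta)^2/2}$ and

$$A_b=\int g^b\,d\Pi,\qquad \tilde A_b=\int g^b\,d\Pi(\cdot\mid s_0),\qquad \Lambda_b=\frac{A_b}{\tilde A_b}.$$

Write $\mu_b,d_b,Z_b$ for $\mu_B,d_B,Z_B$ when $B$ consists of $b$ advocates. Bayes' rule gives $\Lambda_b=Z_0/Z_b$.

In a partition of the listener and the advocates, let $N$ be the number of advocates in the listener's block. Up to a factor common to all partitions, the likelihood is

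$$\tilde A_N\prod_{B\not\ni0}A_{|B|}.\tag{9}$$

**Lemma 11.** Given $L$, choose $z$ so that $d_k=\sqrt{2a_k(L-\log L)}$. The following hold as $L\to\infty$, uniformly in $k\ge2$.

(a) $\Lambda_k\asymp e^L/L$. Moreover, $c\le\Lambda_b\le C\Lambda_k$ for $0\le b\le k$, and $\Lambda_k\le C\Lambda_b$ for $L\le b\le k$.

(b) For $b,b'\ge1$, we have $A_bA_{b'}\le A_{b+b'}$ and $A_1\tilde A_{b-1}\le\Lambda_1\tilde A_b$. In addition,

$$A_bA_{b'}\le\frac{Ce^{-cL}}{\sqrt{\min(b,b')}}\,A_{b+b'}.\tag{10}$$

(c) If a random variable $N\in\{0,\dots,k\}$ satisfies $E[1-N/k]=O(1/L)$, then $E\,d_N\ge\sqrt{2a_kL}-o(1)$.

*Proof.* Since $d_k=a_k\big(kz/(k+\kappa)-s_0\big)$, we have $z\asymp\sqrt L$.

(a) We have $\Lambda_b\asymp\exp\big(a_b(\mu_b-s_0)^2/2\big)$. The exponent is nonnegative and equals $L-\log L$ at $b=k$. For large $z$ it is increasing in $b\ge1$, and it equals $(z-s_0)^2/2+O(z^2/b)$. Together with $\Lambda_0=1$, these facts give (a).

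(b) The sequences $(A_b)$ and $(\tilde A_b)$ are moment sequences starting at one, so they are log-convex. This gives the first two inequalities. For the third, use

$$A_b=\sqrt{\frac\kappa{\kappa+b}}\ e^{-\psi(b)z^2/2},$$

with $\psi$ as in Lemma 9. Concavity gives $\psi(b)+\psi(b')-\psi(b+b')\ge2\psi(1)-\psi(2)>0$. The square-root factors contribute at most $\sqrt{2\kappa/\min(b,b')}$ to the ratio $A_bA_{b'}/A_{b+b'}$.

(c) For large $z$, the quantity $d_b=(s_0+bz)/(1+\kappa+b)-s_0$ is increasing and concave in $b$. Hence

$$E\,d_N\ge d_k-(d_k-d_0)\,E[1-N/k]=d_k-O(L^{-1/2}).$$

Finally, $d_k=\sqrt{2a_kL}-O(L^{-1/2}\log L)$. ∎

**Proof of Proposition 3.** Taking $k=2$ in (1) and using Lemma 10(b) shows that $\Phi_n\to\infty$.

*Upper bound.* Put $r=(\Phi_{n+1}^2+2\log3)^{1/2}$. Suppose a partition $\sigma$ of the speakers has largest block size $k\in\{1,\dots,n\}$. The term indexed by $k+1$ in $\Phi_{n+1}$ shows that $\Phi_{n+1}^2\ge2a_k\log(1/m_{n-k+1})$. By Lemma 10(c),

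$$e^{-r^2/(2a_k)}\le m_{n-k+1}/3\le m(\sigma).$$

Lemma 7 gives $R_n\le\max\{r_0,r\}=\Phi_{n+1}+o(1)$.

*Lower bound, step 1: the number of advocates.* We choose $k$ with $2\le k\le n$ and set

$$j=n-k,\qquad m=m_{j+1},\qquad L=\log(1/m).$$

We require three properties:

$$\sqrt{2a_kL}\ge\Phi_n-o(1),\qquad (j+1)(m/\gamma_1)^{k-1}=O(1),\qquad k=o\big(L+\log(j+2)\big).\tag{11}$$

Let $k^\circ$ attain the maximum in (1), and let $L^\circ=\log(1/m_{n-k^\circ+1})$. Then $L^\circ\ge\Phi_n^2/2\to\infty$. Put

$$k'=\min\{k^\circ,\lfloor(L^\circ)^{3/4}\rfloor\},\qquad L'=\log(1/m_{n-k'+1}).$$

For large $n$ we have $L'\ge L^\circ$ and $2\le k'\le(L')^{3/4}$. Moreover, $\sqrt{2a_{k'}L'}\ge\Phi_n-o(1)$. This is immediate if $k'=k^\circ$, and otherwise it follows from $\sqrt{a_{k'}}\ge1-1/k'$.

If $L'\ge\log n$, take $k=k'$. Then $m\le1/n$, and (11) follows.

If $L'<\log n$, take $k=k'+h$, where $h=\lceil2\log n/L'\rceil\le3\log n/L'$. Then $k=o(\log n)$, so $j\ge n/2$ for large $n$. This gives the third property.

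The function $ye^{-y}$ decreases for $y\ge1$, so $L'e^{-L'}\ge(\log n)/n$. Hence $h/n\le3e^{-L'}$. By Lemma 10(a),

$$m\le e^{-L'}+2h/n\le7e^{-L'}.$$

Thus $L\ge L'-\log7$, which gives the first property. For large $n$ it also gives $(m/\gamma_1)^{k-1}\le e^{-hL'/2}\le1/n$, which is the second.

Since $\Phi_n^2\ge2a_2L'$, in both cases $k=O(\Phi_n^{3/2})+o(\log n)$.

*Step 2: the listener's grouping.* Place $k$ advocates at the point $z$ of Lemma 11. Send the other $j$ signals to infinity as in Lemma 8. A partition of the listener and the advocates then has weight $p(\sigma,1^j)$ times (9), and the limiting displacement is $E\,d_N$. By (11) and Lemma 11(c), it suffices to show that

$$E[1-N/k]=O(1/L).\tag{12}$$

Lemmas 10 and 11 give two estimates:

$$m\Lambda_b\le C/L\quad(0\le b\le k),\qquad \frac{p(b,1^{i+1})}{p(b+1,1^i)}\le\gamma_1^{-4}m\quad(b\ge2,\ i\ge j).\tag{13}$$

We divide the partitions into four classes.

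*(i) There is exactly one nonsingleton block, and it contains the listener.* The total weight of such partitions with $N=b\in\{1,\dots,k\}$ is

$$W_b=\binom kb\,p(b+1,1^{j+k-b})\,\tilde A_b\,A_1^{k-b}.$$

Put $W=\sum_{b=1}^kW_b$. For $b\ge2$, Lemma 11(b) and (13) give

$$(k-b+1)W_{b-1}\le Cb\,m\Lambda_1W_b\le CkW_b/L.$$

Summing over $b$ yields $\sum_b(1-b/k)W_b\le CW/L$.

*(ii) There is exactly one nonsingleton block, and it excludes the listener.* If this block has size $b\ge2$, the total weight is

$$\binom kb\,p(b,1^{j+k-b+1})\,A_b\,A_1^{k-b}\le Cm\Lambda_bW_b\le CW_b/L.$$

This class therefore has weight at most $CW/L$.

*(iii) All blocks are singletons.* The weight is $D_{j+k+1}A_1^k\le D_{j+1}m^kA_k$. By Lemma 10(d),

$$W\ge W_k\ge\frac{\gamma_1^{k+2}D_{j+1}\tilde A_k}{j+1}.\tag{14}$$

The ratio of this weight to $W$ is at most $\gamma_1^{-3}(j+1)(m/\gamma_1)^{k-1}m\Lambda_k$. By (11) and (13), this is $O(1/L)$.

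*(iv) There are at least two nonsingleton blocks.* Choose a pair of agents from each of two such blocks. A union bound over the choice of pairs shows that the prior weights in this class sum to at most

$$(k+1)^4\,p(2,2,1^j)\le\frac{(k+1)^4\,mD_{j+1}}{(j+1)(j+2)}.$$

The advocates occupy at least two blocks, and $\tilde A_N=A_N/\Lambda_N\le CA_N$. Lemma 11(b) therefore bounds the likelihood (9) by $Ce^{-cL}A_k$. By (14), the ratio of the weight of this class to $W$ is at most

$$C\,\frac{(k+1)^4\gamma_1^{-k}e^{-cL}}{j+2}\ m\Lambda_k .$$

The fraction tends to zero by the third property in (11), so this ratio is $o(1/L)$.

The total weight is at least $W$, and $0\le1-N/k\le1$. Adding the four estimates proves (12). ∎

## C Mathematical Appendix: Blocs and Unknown Shares

**Proof of Proposition 4.** (a) Fix $t\ge2$. Take an assignment of speakers to types in which the set $B$ has type $t$, and reassign all of $B$ to type $1$. Any two block averages differ by at most $w$. By Lemma 9, the original posterior weight is at most $(e^{w^2/2}\gamma_t/\gamma_1)^{|B|}$ times the new weight. This also holds if either type was empty, since the likelihood is then unchanged.

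The assignments that lead to a given new assignment correspond to subsets of its type-$1$ speakers. Summing over these subsets gives

$$\Pr(\text{no speaker has type }t\mid\mathbf s)\ge\big(1+e^{w^2/2}\gamma_t/\gamma_1\big)^{-n}.$$

Multiplying by $\gamma_t$ and summing over $t\ge2$ yields $E_{\mathbf s}m(\sigma)\ge H$. Now apply (6).

The upper bound in (b) follows by keeping only the term $t=T$ in $H$. The upper bound in (c) follows because $H\ge\exp(-e^{w^2/2}/\gamma_1)\,\nu(1/n)$ when $n>1/\gamma_1$.

For the lower bounds, let every speaker have signal $z\ge\max\{1,s_0\}$. Fix $\delta\in(0,1)$, and allow constants to depend on $\delta$. Put $u_1=e^{-\delta^2/2}$ and $u_0=e^{-2\delta^2}$.

Given the speakers' signals, the type parameters have density proportional to $(\sum_t\gamma_tg(\theta^t))^n$ with respect to their prior. Condition on all parameters except $\theta^t$, and put $Y=\sum_{t'\ne t}\gamma_{t'}g(\theta^{t'})\le1-\gamma_t$. The conditional probability that $|\theta^t-z|>2\delta$ is at most

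$$\frac1{\Pi([z-\delta,z+\delta])}\left(\frac{Y+\gamma_tu_0}{Y+\gamma_tu_1}\right)^n\le\exp\!\big(Cz^2-n\gamma_t(u_1-u_0)\big).$$

For a suitable constant $C_1$, this is at most $e^{-z^2}$ whenever $\gamma_t>C_1z^2/n$. Hence

$$F:=\Pr(|\theta_0^*-z|>2\delta\mid\mathbf s)\le\nu(C_1z^2/n)+e^{-z^2}.$$

Now update on $s_0$. The function $(\theta-z+2\delta)\phi(\theta-s_0)$ is nonnegative within $2\delta$ of $z$, and it is at least $-Cz$ everywhere. Provided $F<1$, it follows that

$$x(\mathbf s)\ge z-2\delta-\frac{CzF}{(1-F)\,\phi(z+2\delta-s_0)}.\tag{15}$$

For (b), take $z=c\sqrt n$ with $C_1c^2<\gamma_T$. Then $F\le e^{-z^2}$, and the last term of (15) vanishes.

For (c), put $\rho=\sqrt{2\log(1/\nu(1/n))}$ and $z=s_0+\rho-3\delta$. Then $\rho\to\infty$. Iterating the bound on $\nu(2\varepsilon)/\nu(\varepsilon)$ gives $F\le\rho^Ce^{-\rho^2/2}$ for large $n$. The last term of (15) is $O(\rho^{C+1}e^{-\delta\rho})$, so $U_n(0)\ge\rho-5\delta-o(1)$. Since $\delta$ is arbitrary and $U_n(w)\ge U_n(0)$, the result follows. ∎

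**Proof of Corollary 5.** The first row restates Propositions 2(a) and 4(b).

For geometric shares, Euler's identity gives $e_i=(1-q)^iq^{i(i-1)/2}/\prod_{h=1}^i(1-q^h)$. Hence

$$m_i=\frac{(i+1)(1-q)q^i}{1-q^{i+1}},\qquad \Phi_n^2=2\log(1/q)\max_{2\le k\le n}a_k(n-k+1)+O(\log n).$$

With $v=k+\kappa+1$,

$$a_k(n-k+1)=n+\kappa+3-v-\frac{n+\kappa+2}{v}.$$

The maximum is $n-2\sqrt n+O(1)$. Thus $\Phi_n$ and $\Phi_{n+1}$ both equal $\sqrt{2\log(1/q)}(\sqrt n-1)+o(1)$, and Proposition 3 applies.

For $\varepsilon\le1$ we have $\nu(\varepsilon)\asymp\varepsilon$, and this remains true if type $1$ is omitted from the sum. Proposition 4(c) gives the entry for the bloc. Keeping the terms with $\gamma_t\le e^{-w^2/2}/n$ shows that $H\ge ce^{-w^2/2}/n$. Proposition 4(a) then gives the bound for all $n$ and $w$.

For power-law shares, Lemma 10(b) with $h=\lfloor i/2\rfloor$ gives $m_i\asymp i^{1-\beta}$. Bounding $a_k$ by one, and separately evaluating (1) at $k=\lceil\log n\rceil$, shows that $\Phi_n^2=2(\beta-1)\log n+O(1)$. Finally, $\nu(\varepsilon)\asymp\varepsilon^{1-1/\beta}$ for $\varepsilon\le1$. Propositions 3 and 4(c) complete the row. ∎

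**Proof of Proposition 6.** (a) Let $\sigma$ range over partitions of $\{0,\dots,n-1\}$, and let $f_\sigma$ be the joint density of these agents' signals given $\sigma$. Put

$$P=\sum_\sigma p(\sigma)f_\sigma,\qquad \tilde P=\sum_\sigma p(\sigma,1)f_\sigma .$$

Differentiating the normal density shows that the listener's conditional mean given $\sigma$ is $s_0+\partial_{s_0}\log f_\sigma$. His action without speaker $n$ is therefore $s_0+\partial_{s_0}\log P$. By Lemma 8, his limiting action with speaker $n$ is $s_0+\partial_{s_0}\log\tilde P$.

Under (3), $\tilde P=\frac{\alpha}{\alpha+n}P$, and the two actions agree.

Conversely, suppose they always agree. Then $\tilde P/P$ does not depend on $s_0$. It is symmetric in all $n$ signals, so it equals a constant $c_n$. The $f_\sigma$ are centered normal densities with distinct covariance matrices, and hence are linearly independent. It follows that

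$$p(\sigma,1)=c_n\,p(\sigma)\quad\text{for every partition }\sigma\text{ of }n\text{ agents}.\tag{16}$$

Since $T\ge2$, every $c_n$ is positive. Since two agents share a type with positive probability, $c_1<1$. Set $c_0=1$ and $p(\emptyset)=1$.

For completeness, we derive the known conclusion that (16) forces (3). Adding one agent gives

$$p(\sigma,b)=p(\sigma,b+1)+\sum_{\sigma'}p(\sigma',b),\qquad \sum_{\sigma'}p(\sigma')=p(\sigma),$$

where $\sigma'$ ranges over the extensions of $\sigma$ by that agent. By induction on $b$, we obtain $p(\sigma,b)=c_{n,b}\,p(\sigma)$, where $c_{n,1}=c_n$ and $c_{n,b+1}=c_{n,b}-c_{n+1,b}$. Thus the sequence $(c_n)$ determines $p$.

The symmetry $p(\sigma,1,2)=p(\sigma,2,1)$ now gives

$$c_n(c_{n+1}-c_{n+2})=(c_n-c_{n+1})c_{n+2}.$$

This says that $(1/c_n)$ is an arithmetic progression. Hence $c_n=\alpha/(\alpha+n)$ for some $\alpha\in(0,\infty)$, which is the sequence generated by (3).

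(b) We have $m(\sigma)=\alpha/(\alpha+n)$ for every partition of the speakers. Inequality (6) gives $R_n\le\sqrt{2\log n}+o(1)$.

For the lower bound, make all speakers advocates, with $z$ chosen as in Lemma 11 for $k=n$ and $L=\log n$. Define $h_0=1$ and

$$i!\,h_i=\sum_{\sigma}\prod_{B\in\sigma}\alpha\,(|B|-1)!\,A_{|B|},$$

where the sum is over partitions of $i$ advocates. By (3) and (9), the posterior probability that $N=b$ is proportional to $\tilde A_bh_{n-b}$.

Separating the block of one advocate gives $ih_i=\alpha\sum_{b=1}^iA_bh_{i-b}$. We claim that for large $L$,

$$ih_i\le2\alpha A_i\qquad(i\ge1).\tag{17}$$

If this holds for all smaller indices, then (10) gives

$$ih_i\le\alpha A_i+2\alpha^2\sum_{b=1}^{i-1}\frac{A_bA_{i-b}}{i-b}\le\alpha A_i\left(1+Ce^{-cL}\sum_{b=1}^{i-1}\min(b,i-b)^{-3/2}\right).$$

The last sum is bounded uniformly in $i$, so (17) follows by induction.

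Bounding the total posterior weight below by the weight of $N=n$, we obtain

$$E[1-N/n]\le\frac{2\alpha}{n}\sum_{b=0}^{n-1}\frac{\Lambda_n}{\Lambda_b}\cdot\frac{A_bA_{n-b}}{A_n}.$$

By Lemma 11, $\Lambda_n\asymp n/L$. The term $b=0$ therefore contributes $O(1/L)$. The terms with $1\le b<L$ contribute $O(e^{-cL})$ in total, by (10) and $\Lambda_b\ge c$. The terms with $b\ge L$ also contribute $O(e^{-cL})$, by (10) and $\Lambda_n\le C\Lambda_b$.

Lemma 11(c) now gives $U_n(0)\ge\sqrt{2a_n\log n}-o(1)=\sqrt{2\log n}-o(1)$. Since $U_n(0)\le R_n$, the proof is complete. ∎
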